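# Robust sensor placement: A short proof of sensitivity and existence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hintermüller, Rautenberg, Mohammadi and Kanitsar proved that the trace class solution of the Riccati equation of a convection-diffusion process is Fréchet differentiable with respect to the convection field. They deduced that a robust sensor placement problem has a solution. We give a short proof of both theorems, under assumptions implied by theirs. We write the solution in closed form as $ZQ^{-1}Z^*$, with $Z$ Hilbert–Schmidt and $Q\ge I$, after which the theorems follow from the chain rule. On a bounded Lipschitz domain in two or three dimensions, with a finite horizon and trace class covariances, the solution is a $C^\infty$ function of the convection field in $L^3$ and of the observation term, jointly.

*Key words and phrases.* Sensor placement, Riccati equation, Hilbert–Schmidt factorization, sensitivity.

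## 1 Introduction

When a distributed process is estimated from a few sensors, the accuracy of the estimate depends on where they are placed. If the process is transported by a flow that is only approximately known, one also wants this accuracy to be insensitive to errors in the flow.

Bensoussan [2] measured the quality of a placement by the error covariance $\Sigma$ of the Kalman–Bucy filter, which solves a Riccati equation. Burns and Rautenberg [3, 4] studied this equation in spaces of compact operators, including its well-posedness and its dependence on the sensors. Hintermüller, Rautenberg, Mohammadi and Kanitsar [7] added to the objective the worst directional derivative of $\int_0^T\operatorname{Tr}\Sigma\,\mathrm dt$ with respect to a perturbation $\mathbf h$ of the flow. Their main results are the differentiability of $\mathbf h\mapsto\Sigma$ at zero in the trace norm [7, Theorem 10] and the existence of an optimal placement [7, Theorem 11]. Their proof relies on [3, 4], on the invariance of the domain of the generator, on a series of remainder estimates, and on the linearized Riccati equation. A further stability argument shows that the derivative depends continuously on the sensors.

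In this paper those steps are replaced by the identity

$$
\Sigma(t)=Z(t)\Big(I+\int_0^tZ(s)^*G(s)Z(s)\,\mathrm ds\Big)^{-1}Z(t)^*. \tag{1}
$$

Here $G$ describes the sensors, and $Z(t)$ is the Hilbert–Schmidt operator that maps the noise to the state at time $t$. We verify (1) directly. Existence, positivity and the trace class property of $\Sigma$ can then be read off, and so can its smoothness, because $Z$ is linear in the semigroup. An argument by the implicit function theorem would need an existence theorem for $\Sigma$ and the solvability of the linearized equation; we need neither. No result of [3, 4, 7] is used. Apart from elementary functional analysis, the only inputs are the Sobolev embedding and Lions' theorem on linear parabolic equations.

The ideas behind the proof are classical. Formula (1) is the posterior covariance of a linear Gaussian model (see Stuart [12]), transported to the state at time $t$. Related explicit expressions are standard in linear-quadratic control; see Lasiecka and Triggiani [10]. Obtaining a Riccati equation by differentiating a resolvent with respect to the endpoint of the time interval goes back to Bellman and Krein; see Kailath [8] and, for a recent infinite dimensional version, Abi Jaber [1].

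Parameter regularity has been derived from the invertibility of the space-time parabolic operator by Kunoth and Schwab [9]. Guth, Kritzer and Kunisch [6] used this approach to prove that Riccati feedback laws depend analytically on parameters. Theirs is the closest sensitivity result known to us after [7]. It concerns time-invariant problems with bounded weights, for which the Riccati solution need not be of trace class. Our contribution is to combine these ideas into a short proof of the theorems of [7].

Section 2 states the problem and Section 3 treats the semigroup. In Section 4 we prove (1) and the sensitivity theorem, and in Section 5 the existence of optimal locations.

## 2 Problem Formulation

Let $\Omega\subset\mathbb R^\ell$, $\ell\in\{2,3\}$, be a Lipschitz domain, which is bounded (as is implicit in [7]), and fix $\alpha>0$ and $0<T<\infty$. Let $\mathscr H$ be the complex space $L^2(\Omega)$, with norm $|\cdot|$. Let $V=H^1_D(\Omega)$ be the closure in $H^1(\Omega)$ of the smooth functions that vanish near the Dirichlet part of the boundary. We give $V$ the $H^1$-norm and write $V^*$ for its antidual.

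Fix a velocity $\mathbf v\in L^3(\Omega;\mathbb R^\ell)$, and a real normed space $\mathbf H(\Omega)$ of perturbations that is continuously embedded in $L^3(\Omega;\mathbb R^\ell)$. This includes the setting of [7]. There $\mathbf v\in H^1(\Omega)^\ell$ solves a Navier–Stokes system, and $\mathbf H(\Omega)$ is one of two spaces of divergence-free fields whose norms dominate the $L^\infty$-norm.

For $\mathbf h\in\mathbf H(\Omega)$ define $\mathcal A_{\mathbf h}:V\to V^*$ by

$$
\langle\mathcal A_{\mathbf h}u,w\rangle=\alpha\int_\Omega\nabla u\cdot\nabla\bar w\,\mathrm dx+\int_\Omega\big((\mathbf v+\mathbf h)\cdot\nabla u\big)\bar w\,\mathrm dx .
$$

Let $S_{\mathbf h}$ be the semigroup generated by the part of $-\mathcal A_{\mathbf h}$ in $\mathscr H$ (see Section 3). With $\mathscr I_1$ denoting the trace class, we fix throughout

$$
0\le\Sigma_0\in\mathscr I_1,\qquad F\in L^1(0,T;\mathscr I_1),\quad F(t)\ge0\ \text{ a.e.}
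$$

Let $\mathscr G$ be the space of measurable $G:(0,T)\to\mathscr L(\mathscr H)$ with finite norm $\int_0^T|G(t)|_{\mathscr L(\mathscr H)}\,\mathrm dt$. Let $\mathscr G_+$ consist of those with $G(t)\ge0$ a.e. For $G\in\mathscr G_+$, the Riccati equation is

$$
\Sigma(t)=S_{\mathbf h}(t)\Sigma_0S_{\mathbf h}(t)^*+\int_0^tS_{\mathbf h}(t-s)\,(F-\Sigma G\Sigma)(s)\,S_{\mathbf h}(t-s)^*\,\mathrm ds. \tag{R}
$$

Proposition 4 shows that it has exactly one solution $\Sigma_{\mathbf h,G}\in C([0,T];\mathscr I_1)$.

In the filtering problem of [7], $F=BR_2B^*$ is the covariance of the process noise. Sensors at $\hat x=(\hat x_1,\dots,\hat x_n)\in\Gamma_{\rm ad}$, with output operator $C_{\hat x}$, give the observation term $G_{\hat x}=C_{\hat x}^*R_1^{-1}C_{\hat x}$. Let $W(\hat x,\mathbf 0)$ denote the Fréchet derivative of $\mathbf h\mapsto\Sigma_{\mathbf h,G_{\hat x}}$ at zero.

**Problem $(\mathbb P)$.** *Given $\lambda\in[0,1]$ and $M>0$, minimize $\lambda J_1+(1-\lambda)J_2$ over $\Gamma_{\rm ad}$, where*

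$$
J_1(\hat x)=\int_0^T\operatorname{Tr}\Sigma_{\mathbf 0,G_{\hat x}}(t)\,\mathrm dt,\qquad
J_2(\hat x)=\sup_{|\mathbf z|_{\mathbf H(\Omega)}\le M}\int_0^T\operatorname{Tr}\big(W(\hat x,\mathbf 0)\mathbf z\big)(t)\,\mathrm dt .
$$

### 2.1 Trace class and Hilbert–Schmidt operators

We write $\mathscr I_2$ for the Hilbert–Schmidt operators between separable Hilbert spaces. We use the standard facts

$$
|X|_{\mathscr I_2}^2=\sum_j|Xe_j|^2=\operatorname{Tr}(XX^*),\qquad
|XKY^*|_{\mathscr I_1}\le|X|_{\mathscr I_2}\,|K|_{\mathscr L}\,|Y|_{\mathscr I_2}, \tag{2}
$$

where $(e_j)$ is an orthonormal basis, and the fact that $\operatorname{Tr}$ is a bounded functional on $\mathscr I_1$.

An operator-valued function is called measurable if its matrix elements are. This property is preserved by adjoints, products and non-negative square roots. Since $\mathscr I_1$ is separable, Pettis' theorem shows that a measurable $\mathscr I_1$-valued function is Bochner measurable. All operator-valued integrals below are therefore Bochner integrals in $\mathscr I_1$.

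When differentiating, we regard all spaces as real, and *smooth* means $C^\infty$ in the sense of Fréchet. Bounded multilinear maps are smooth. So is inversion on the open set of isomorphisms between two Banach spaces, and on the open set of units of a Banach algebra.

## 3 Semigroup Setting

We recall Lions' theorem; see [5, Chapters XVII and XVIII] or [11, Chapter III]. The space $Y=L^2(0,T;V)\cap H^1(0,T;V^*)$ is continuously embedded in $C([0,T];\mathscr H)$.

**Theorem 1 (Lions).** *Let $\mathcal A\in\mathscr L(V,V^*)$ satisfy $\operatorname{Re}\langle\mathcal Au,u\rangle\ge\gamma|u|_V^2-\omega|u|^2$ on $V$, for some $\gamma>0$ and $\omega\in\mathbb R$. Then*

$$
\mathcal P:Y\to L^2(0,T;V^*)\times\mathscr H,\qquad\mathcal Pu=(u'+\mathcal Au,\;u(0)),
$$

*is an isomorphism. The part of $-\mathcal A$ in $\mathscr H$ generates a $C_0$-semigroup $S$, and $S(\cdot)\phi=\mathcal P^{-1}(0,\phi)$ for all $\phi\in\mathscr H$.*

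Let $\mathscr S=\mathscr L(\mathscr H,C([0,T];\mathscr H))$. This is the space of strongly continuous functions $S:[0,T]\to\mathscr L(\mathscr H)$, with the norm $\sup_t|S(t)|_{\mathscr L(\mathscr H)}$.

**Proposition 2.** *The map $\mathbf H(\Omega)\ni\mathbf h\mapsto S_{\mathbf h}\in\mathscr S$ is well defined and smooth.*

*Proof.* By Hölder's inequality and the embedding $V\hookrightarrow L^6(\Omega)$,

$$
\Big|\int_\Omega(\mathbf b\cdot\nabla u)\bar w\,\mathrm dx\Big|\le c\,|\mathbf b|_{L^3}|u|_V|w|_V . \tag{3}
$$

Given $\mathbf h$, truncate to write $\mathbf v+\mathbf h=\mathbf b_1+\mathbf b_2$ with $\mathbf b_1$ bounded and $c|\mathbf b_2|_{L^3}\le\alpha/4$. Young's inequality gives

$$
\operatorname{Re}\langle\mathcal A_{\mathbf h}u,u\rangle
\ge\tfrac{3\alpha}4|u|_V^2-\alpha|u|^2-|\mathbf b_1|_{L^\infty}|u|_V|u|
\ge\tfrac\alpha2|u|_V^2-\big(\alpha+\alpha^{-1}|\mathbf b_1|_{L^\infty}^2\big)|u|^2 .
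$$

Thus Theorem 1 applies to $\mathcal A_{\mathbf h}$ and yields an isomorphism $\mathcal P_{\mathbf h}$. By (3), the affine map $\mathbf h\mapsto\mathcal P_{\mathbf h}$ is continuous in the operator norm, so $\mathbf h\mapsto\mathcal P_{\mathbf h}^{-1}$ is smooth. Finally, $S_{\mathbf h}=\mathcal P_{\mathbf h}^{-1}(0,\cdot)\in\mathscr S$ is a bounded linear function of $\mathcal P_{\mathbf h}^{-1}$. □

## 4 Sensitivity Analysis

### 4.1 A closed form for the solution to the Riccati equation

We treat the initial covariance as noise that enters at time zero. On $[0,T]$ let $\mu=\delta_0+\mathrm ds$, and put

$$
U=L^2(\mu;\mathscr H),\qquad D(0)=\Sigma_0^{1/2},\qquad D(s)=F(s)^{1/2}\quad(s>0).
$$

Then $\kappa:=\int|D|_{\mathscr I_2}^2\,\mathrm d\mu=\operatorname{Tr}\Sigma_0+\int_0^T\operatorname{Tr}F\,\mathrm ds$ is finite. Extend $S\in\mathscr S$ by zero to negative times, and define $Z(t):U\to\mathscr H$ by

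$$
Z(t)\eta=\int_{[0,T]}S(t-s)D(s)\eta(s)\,\mathrm d\mu(s),\qquad t\in[0,T]. \tag{4}
$$

**Lemma 3.** *The map $S\mapsto Z$ is linear and bounded from $\mathscr S$ into $\mathscr Z:=C([0,T];\mathscr I_2(U,\mathscr H))$, and*

$$
Z(t)Z(t)^*=S(t)\Sigma_0S(t)^*+\int_0^tS(t-s)F(s)S(t-s)^*\,\mathrm ds. \tag{5}
$$

*Proof.* Let $k$ be measurable with $\int|k|_{\mathscr I_2}^2\,\mathrm d\mu<\infty$. The bounded operator $X\eta=\int k\eta\,\mathrm d\mu$ has the adjoint $X^*\phi=k(\cdot)^*\phi$. Hence $XX^*=\int kk^*\,\mathrm d\mu$ and $|X|_{\mathscr I_2}^2=\int|k|_{\mathscr I_2}^2\,\mathrm d\mu$. Taking $k(s)=S(t-s)D(s)$ gives (5) and $|Z(t)|_{\mathscr I_2}^2\le\kappa|S|_{\mathscr S}^2$.

If $t_m\to t$ in $[0,T]$, then $S(t_m-s)\to S(t-s)$ strongly for $s=0$ and for every $s\ne t$, hence for $\mu$-a.e. $s$. Therefore

$$
|Z(t_m)-Z(t)|_{\mathscr I_2}^2=\int\sum_j\big|\big(S(t_m-s)-S(t-s)\big)D(s)e_j\big|^2\,\mathrm d\mu(s)\longrightarrow0
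$$

by dominated convergence, with majorant $4|S|_{\mathscr S}^2|D(s)e_j|^2$. □

**Proposition 4.** *Let $\mathbf h\in\mathbf H(\Omega)$ and $G\in\mathscr G_+$. Let $Z$ be given by (4) with $S=S_{\mathbf h}$, and put*

$$
Q(t)=I+\int_0^tZ(s)^*G(s)Z(s)\,\mathrm ds\in\mathscr L(U). \tag{6}
$$

*Then $\Sigma=ZQ^{-1}Z^*$ is the unique solution of* (R) *in $C([0,T];\mathscr I_1)$, and it is pointwise non-negative.*

*Proof.* Since $Q(t)\ge I$, the inverse $K(t)=Q(t)^{-1}$ exists and $0\le K(t)\le I$. As an indefinite Bochner integral, $Q$ is absolutely continuous and differentiable a.e. The identity $K(t)-K(s)=-K(t)(Q(t)-Q(s))K(s)$ shows that the same holds for $K$, with $K'=-KQ'K$. Thus

$$
K(t)=I-\int_0^tK(s)Z(s)^*G(s)Z(s)K(s)\,\mathrm ds. \tag{7}
$$

By (2) and Lemma 3, $\Sigma=ZKZ^*$ belongs to $C([0,T];\mathscr I_1)$, and clearly $\Sigma(t)\ge0$.

Let $E_s$ be the orthogonal projection on $U$ given by multiplication with the indicator of $[0,s]$. From (4) and the semigroup law,

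$$
Z(r)E_s=Z(r)\quad(r\le s),\qquad Z(t)E_s=S(t-s)Z(s)\quad(s\le t).
$$

The first identity and its adjoint give $(Q(s)-I)E_s=Q(s)-I=E_s(Q(s)-I)$. So $E_s$ commutes with $Q(s)$, and hence with $K(s)$. Since $Z(s)^*=E_sZ(s)^*$, the second identity gives, for $s\le t$,

$$
Z(t)K(s)Z(s)^*=Z(t)E_sK(s)Z(s)^*=S(t-s)\Sigma(s). \tag{8}
$$

Now multiply (7) by $Z(t)$ on the left and by $Z(t)^*$ on the right. Using (8) and its adjoint, we obtain

$$
\Sigma(t)=Z(t)Z(t)^*-\int_0^tS(t-s)\Sigma(s)G(s)\Sigma(s)S(t-s)^*\,\mathrm ds.
$$

By (5), this is (R).

If $\Pi\in C([0,T];\mathscr I_1)$ is another solution, write $\Sigma G\Sigma-\Pi G\Pi=(\Sigma-\Pi)G\Sigma+\Pi G(\Sigma-\Pi)$. Then $d=|\Sigma-\Pi|_{\mathscr I_1}$ satisfies $d(t)\le C\int_0^t|G(s)|_{\mathscr L(\mathscr H)}\,d(s)\,\mathrm ds$, and Gronwall's inequality gives $d=0$. □

### 4.2 Smooth dependence on the flow and on the sensors

**Theorem 5.** *In the setting of Section 2, the map $(\mathbf h,G)\mapsto\Sigma_{\mathbf h,G}$ is the restriction to $\mathbf H(\Omega)\times\mathscr G_+$ of a smooth map*

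$$
\Phi:\mathcal O\to C([0,T];\mathscr I_1),
$$

*where $\mathcal O$ is an open subset of $\mathbf H(\Omega)\times\mathscr G$. In particular, for each $G\in\mathscr G_+$, the map $\mathbf H(\Omega)\ni\mathbf h\mapsto\Sigma_{\mathbf h,G}\in C([0,T];\mathscr I_1)$ is Fréchet differentiable at every point.*

*Proof.* By Proposition 2 and Lemma 3, $\mathbf h\mapsto Z\in\mathscr Z$ is smooth. Let $\mathscr B$ be the Banach algebra $C([0,T];\mathscr L(U))$. By (2), the real trilinear maps

$$
\begin{aligned}
\mathscr Z\times\mathscr G\times\mathscr Z&\to\mathscr B,&(Z_1,G,Z_2)&\mapsto\int_0^{\,\cdot}Z_1^*GZ_2\,\mathrm ds,\\
\mathscr Z\times\mathscr B\times\mathscr Z&\to C([0,T];\mathscr I_1),&(Z_1,K,Z_2)&\mapsto Z_1KZ_2^*
\end{aligned}
$$

are bounded. The first shows that (6) defines a smooth map $(\mathbf h,G)\mapsto Q\in\mathscr B$ on all of $\mathbf H(\Omega)\times\mathscr G$. So the set $\mathcal O$ on which $Q$ is invertible in $\mathscr B$ is open. The second shows that $\Phi=ZQ^{-1}Z^*$ is smooth on $\mathcal O$. By Proposition 4, $\mathcal O$ contains $\mathbf H(\Omega)\times\mathscr G_+$, and there $\Phi(\mathbf h,G)=\Sigma_{\mathbf h,G}$. □

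Theorem 10 of [7] is the case $\mathbf h=\mathbf 0$, with $G\in L^\infty(0,T;\mathscr L(\mathscr H))$ and $\mathbf H(\Omega)$ one of the two spaces considered there. Taylor's theorem also gives the remainder bound $O(|\mathbf h|_{\mathbf H(\Omega)}^2)$ obtained in its proof.

## 5 The Optimization Problem

**Assumption 1.** *The set $\Gamma_{\rm ad}$ is non-empty and compact, and $\Gamma_{\rm ad}\ni\hat x\mapsto G_{\hat x}\in\mathscr G_+$ is continuous.*

This holds under the hypotheses of [7, Theorem 11]. There $\Gamma_{\rm ad}$ is a product of closed bounded subsets of $\mathbb R^\ell$, and $\hat x\mapsto G_{\hat x}\ge0$ is continuous into $L^\infty(0,T;\mathscr I_1)$, which is continuously embedded in $\mathscr G$. The conditions imposed there on $\Sigma_0$ and $F$ imply those of Section 2.

**Theorem 6.** *In the setting of Section 2 and under Assumption 1, $J_1$ and $J_2$ are continuous, and Problem $(\mathbb P)$ has a solution.*

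*Proof.* By Theorem 5, the function $j(\mathbf h,G)=\operatorname{Re}\int_0^T\operatorname{Tr}\Phi(\mathbf h,G)(t)\,\mathrm dt$ is smooth on $\mathcal O$. For $G\in\mathscr G_+$ the trace is real for every $\mathbf h$, so the chain rule gives

$$
J_1(\hat x)=j(\mathbf 0,G_{\hat x}),\qquad J_2(\hat x)=M\,\big|\partial_{\mathbf h}j(\mathbf 0,G_{\hat x})\big|_{\mathbf H(\Omega)^*}. \tag{9}
$$

Both functions are continuous in $\hat x$. Hence $\lambda J_1+(1-\lambda)J_2$ attains its minimum on the compact set $\Gamma_{\rm ad}$. □

## 6 Conclusion

The closed form (1) reduces the two main theorems of [7] to the smoothness of products and inverses. The proof does not require the perturbations to be bounded or divergence-free, and it gives derivatives of every order at every $\mathbf h$.

Formula (9) also gives a partial answer to the question, raised in [7], of whether $J_2$ is differentiable. Suppose that $\hat x\mapsto G_{\hat x}\in\mathscr G_+$ is $C^k$ on an open set, and that $\mathbf H(\Omega)$ is a Hilbert space, such as a closed subspace of $H^1(\Omega)^\ell$. The squared norm of $\mathbf H(\Omega)^*$ is then smooth, so $J_2^2$ is $C^k$ on that set, and $J_2$ is $C^k$ wherever it is non-zero. We make no such claim for the $L^\infty$-type norms of [7], whose dual norms need not be differentiable.
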